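\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cind}{\perp\!\!\!\perp}

\title{\bf Instrumental Variable Estimation of Marginal Structural Mean Models When the Instruments Affect the Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{michael2020} identified marginal structural mean models under unmeasured confounding by means of a time-varying instrument satisfying an independent compliance type condition. Their theorem requires the exclusion restriction. We show that it is enough to exclude the instruments from a single cumulant of the outcome, of any odd order $k$, provided that they do not interact with the unmeasured confounders in the lower cumulants and that each moves the propensity score through $k+1$ values. The case $k=1$ is the usual restriction on the mean. When $k=3$, every instrument may be invalid, with direct effects on the mean and variance that are arbitrary functions of the observed history, and treatment effects remain completely heterogeneous. The identifying formula is explicit. We prove that $k$ values do not suffice, and that even orders do not suffice with any number of values. For discrete histories, a plug-in estimator attains the minimax rate $n^{-1/(2k)}$ for any fixed number of time points.
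\end{abstract}

\section{Introduction}

A marginal structural mean model (MSMM; \citealp{robins1998}) describes how the population mean of an outcome would respond to a sequence of treatments. \citet{michael2020} showed that such a model is identified in spite of unmeasured confounding when a binary instrumental variable (IV) is available at each time. Their key condition, independent compliance type, extends that of \citet{wang2018} and places no restriction on the heterogeneity of treatment effects. The approach has since been carried to Cox models \citep{cui2023} and to categorical and continuous instruments \citep{chen2025}. All of this work assumes that the instruments affect the outcome only through treatment. That is hard to defend at every time point. For example, an instrument based on distance to a hospital changes when a subject moves, and a move may affect health in many ways.

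In this paper we keep independent compliance type and allow every instrument to affect the outcome. The idea is as follows. Among subjects who received a given treatment, the law of the unmeasured confounder is an affine function of the inverse propensity score. The slope of the mean outcome along this line measures the selection bias. A direct effect of the instrument hides the slope. However, the $k$th power of the slope reappears in the leading coefficient of the $k$th cumulant, from which it can be recovered when $k$ is odd. A backward recursion extends the argument to any number of time points. In particular, four-level instruments identify the MSMM even if they shift the outcome by an arbitrary unknown function of the treatment, covariate and instrument histories.

Several earlier methods tolerate invalid instruments for a point treatment. \citet{kang2016} assume a linear model in which enough candidate instruments are valid. \citet{lewbel2012}, \citet{tchetgen2021} and \citet{sun2022} use heteroscedasticity of the treatment and restrict the heterogeneity of its effect; of the methods we know, the last two are closest to ours in their model for treatment. \citet{liu2023} use heteroscedasticity of the outcome together with a homogeneous effect on the treated. More recently, \citet{liu2026} relax exclusion under a multiplicative treatment model, and \citet{chen2026} confine the direct effect to a prespecified subspace. For time-varying treatment, \citet{dukes2022} combine structural nested models with assumptions of parallel trends type. None of these results covers the model considered here, even at a single time point.

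Our argument also draws on older ideas. Identification through higher cumulants goes back to \citet{geary1942}; see \citet{lewbel2024} for linear triangular systems. \citet{dhault2013} and \citet{honore2020} use the shape of the outcome distribution in selection models without an excluded variable, obtaining identification from the tails and bounds, respectively. \citet{qin2023} recover a confounding bias up to sign from a variance. For a valid instrument, the affine dependence of the mean on the inverse propensity score is implicit in Theorem 2.2 of \citet{chen2025}.

Section \ref{sec:background} fixes notation and recalls the theorem to be extended. Section \ref{sec:identification} gives the identification results. Section \ref{sec:converse} shows that neither the parity of $k$ nor the number of levels can be relaxed. Section \ref{sec:estimation} treats estimation, and Section \ref{sec:discussion} discusses limitations.

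\section{Background}\label{sec:background}

At each time $t=1,\ldots,T$ there occur, in order, observed and unobserved covariates $(L_t,U_t)$, a finite-valued instrument $Z_t$, and a treatment $A_t$. A real outcome $Y$ follows. Overbars denote histories, with the subscript $T$ omitted, and
\[
H_t=(\ol A_{t-1},\ol L_t,\ol Z_{t-1}),\qquad O=(\ol A,\ol L,\ol Z).
\]
We observe $(O,Y)$. Treatments and covariates may be discrete or continuous. We assume that $(O,\ol U)$ has a density with respect to a product of $\sigma$-finite measures, and we write $f$ for densities and $\mu$ for any of these measures. The potential outcome $Y_{\ol a}$, assumed integrable, is the outcome when treatment is set to $\ol a$ and nothing else is intervened on. An MSMM specifies $\EE(Y_{\ol a})=m_\beta(\ol a)$. Put
\[
r_t=\PP(Z_t=z_t\mid H_t),\qquad \pi_t=f(a_t\mid H_t,z_t),\qquad e_t=f(a_t\mid H_t,z_t,\ol U_t),
\]
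and $\ol r=\prod_tr_t$. We write $\pi_t(z)$, and so on, when only the level of $Z_t$ is varied. The following assumptions are made for every $t$.

\begin{assumption}[Consistency and latent sequential randomization]\label{as:sra}
$Y=Y_{\ol A}$, and $Y_{\ol a}\cind A_t\mid \ol A_{t-1}=\ol a_{t-1},\ol L_t,\ol U_t,\ol Z_t$.
\end{assumption}

\begin{assumption}[IV--confounder independence]\label{as:ind}
$Z_t\cind\ol U_t\mid H_t$, and $(L_t,U_t)\cind\ol Z_{t-1}\mid\ol A_{t-1},\ol L_{t-1},\ol U_{t-1}$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
$r_t>0$ and $e_t>0$.
\end{assumption}

\begin{assumption}[Independent compliance type]\label{as:ict}
For all levels $z,z'$, the difference $e_t(z)-e_t(z')$ does not depend on $\ol U_t$.
\end{assumption}

\begin{assumption}[Relevance of order $k$]\label{as:rel}
For almost every $(a_t,H_t)$, the function $z\mapsto\pi_t(z)$ takes at least $k+1$ distinct values.
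\end{assumption}

Let $q=\prod_tf(l_t,u_t\mid\ol a_{t-1},\ol l_{t-1},\ol u_{t-1})$. By Assumption \ref{as:ind}, the density of $(O,\ol U)$ is $q\,\ol r\prod_te_t$. Under Assumptions \ref{as:sra}--\ref{as:pos}, the g-formula of \citet{robins1986}, with $(L_t,U_t,Z_t)$ as the covariate process, states that
\begin{equation}\label{eq:g}
\EE g(Y_{\ol a})=\iint\sum_{\ol z}\EE\{g(Y)\mid o,\ol u\}\,\ol r\,q\,\mu(d\ol u)\mu(d\ol l),\qquad o=(\ol a,\ol l,\ol z).
\end{equation}
Assumption \ref{as:sra} is used only through (\ref{eq:g}). For continuous treatments we take (\ref{eq:g}) to hold for almost every $\ol a$, and conclusions are understood in the same sense; see \citet{gill2001}.

Define
\begin{equation}\label{eq:omega}
\omega_t=\frac{\pi_t-\tilde\pi_t}{\sum_zr_t(z)\{\pi_t(z)-\tilde\pi_t\}^2},\qquad
\tilde\pi_t=\sum_zr_t(z)\pi_t(z),\qquad \ol\omega=\prod_t\omega_t.
\end{equation}
For binary instruments, $1/\omega_t=(-1)^{1-Z_t}r_t\{\pi_t(1)-\pi_t(0)\}$, so $\ol\omega$ is the weight of \citet{michael2020}. Their exclusion and independence assumptions include
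\begin{equation}\label{eq:excl}
Y\cind\ol Z\mid\ol A,\ol L,\ol U,
\end{equation}
and their Theorem 1 concludes, under relevance of order one, that
\begin{equation}\label{eq:source}
\EE\{\ol\omega\,g(Y,\ol A)\}=\int\EE g(Y_{\ol a},\ol a)\,\mu(d\ol a).
\end{equation}
Weights of the form (\ref{eq:omega}) for non-binary instruments are due to \citet[Theorem 4.1]{chen2025}. Michael et al.\ do not condition on $\ol Z_t$ in Assumption \ref{as:sra}, nor require $e_t>0$ at both levels of $Z_t$. We make these two adjustments because an instrument that affects the outcome is itself a confounder.

\section{Identification of causal model parameters using invalid IVs}\label{sec:identification}

Let $\kappa_j$ denote the $j$th cumulant. Thus $\kappa_1,\kappa_2,\kappa_3$ are the mean, the variance and the third central moment. We replace (\ref{eq:excl}) with the following.

\begin{assumption}[Exclusion of order $k$]\label{as:excl}
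$\EE|Y|^k<\infty$, and there are functions $\alpha_j,\gamma_j$ such that
\[
\kappa_j(Y\mid O,\ol U)=\alpha_j(\ol A,\ol L,\ol U)+\gamma_j(O),\quad j=1,\ldots,k,\qquad\text{with }\gamma_k=0.
\]
\end{assumption}

The functions are unknown and otherwise unrestricted. Given the moments, (\ref{eq:excl}) implies Assumption \ref{as:excl} for every $k$. For $k=1$ the assumption is exclusion in the mean. For $k=3$ it asks of the outcome's mean and variance what Assumption \ref{as:ict} asks of the treatment: the instruments may act on them, but without additive interaction with $\ol U$. Only the third central moment must be free of the instruments.

An important special case is the \emph{translation model}
\begin{equation}\label{eq:trans}
Y=V+\gamma(O),\qquad V\cind\ol Z\mid\ol A,\ol L,\ol U,
\end{equation}
with $\gamma$ unknown. Given the moments, it satisfies Assumption \ref{as:excl} for every $k\ge2$.

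Let $k$ be odd. We construct a correction for selection bias from the observed law. Start from
\[
p_T=f(o)/\ol r,\qquad D_T=\kappa_k(Y\mid O=o).
\]
For $t=T,\ldots,1$, hold $(\ol a,\ol l,\ol z_{t-1})$ fixed and carry out two steps.
\begin{enumerate}
\item Set $p_{t-1}=\sum_zr_t(z)\omega_t(z)p_t(z)$.
\item Regress $D_t$ on $1,p_t^{-1},\ldots,p_t^{-k}$ by least squares over the levels of $Z_t$. Let $D_{t-1}$ be the intercept and $\lambda_t$ the coefficient of $p_t^{-k}$.
\end{enumerate}
Here $p_t$ and $D_t$ are functions of $(\ol a,\ol l,\ol z_t)$; the full treatment and covariate histories are retained throughout. Taking real $k$th roots, put
\begin{equation}\label{eq:S}
\rho_t=\left\{\frac{\lambda_t}{(k-1)!}\right\}^{1/k},\qquad S(O)=\sum_{t=1}^T\frac{\rho_t}{p_t},\qquad \eta(O)=\EE(Y\mid O)-S(O).
\end{equation}

\begin{theorem}\label{thm:main}
Let $k$ be odd and suppose that Assumptions \ref{as:sra}--\ref{as:excl} hold. Then almost surely each $p_t$ is positive, and each regression has full rank and fits exactly. Moreover:
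\begin{enumerate}
\item[(a)] The counterfactual means are identified by
\begin{equation}\label{eq:mean}
\EE(Y_{\ol a})=\int\sum_{\ol z}\eta(o)\,\ol r\,p_0\,\mu(d\ol l),
\end{equation}
the integrand being zero where $f(o)=0$. For any functions $h$ and $m$ such that the left side exists,
\begin{equation}\label{eq:weighted}
\EE\left[\frac{p_0}{p_T}\,h(\ol A)\{Y-S(O)-m(\ol A)\}\right]=\int h(\ol a)\{\EE(Y_{\ol a})-m(\ol a)\}\,\mu(d\ol a).
\end{equation}
\item[(b)] In the translation model, the whole law of $Y_{\ol a}$ is identified. Whenever both sides exist,
\begin{equation}\label{eq:law}
\EE\left[\ol\omega\sum_{\ol z}\ol r(\ol A,\ol L,\ol z)\,g\big(Y-\eta(O)+\eta(\ol A,\ol L,\ol z),\ol A\big)\right]=\int\EE g(Y_{\ol a},\ol a)\,\mu(d\ol a).
\end{equation}
\end{enumerate}
\end{theorem}

All theorems are proved in the appendices. Under (\ref{eq:excl}), the proof shows that $\eta$ does not depend on $\ol z$, so (\ref{eq:law}) reduces to (\ref{eq:source}). Under an MSMM, the right side of (\ref{eq:weighted}) vanishes at $m=m_\beta$, which gives an estimating equation with positive weights.

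\begin{example}[Point exposure]\label{ex:point}
Let $T=1$ and $k=3$, with no covariates and a discrete treatment. Fix $a$ and put $x_z=1/\PP(A=a\mid Z=z)$. If $Z$ has four levels with distinct $x_z$, then
\[
\EE(Y_a)=\sum_z\PP(Z=z)\{\EE(Y\mid a,z)-\rho x_z\},\qquad
\rho=\left\{\frac12\sum_z\frac{\kappa_3(Y\mid a,z)}{\prod_{z'\ne z}(x_z-x_{z'})}\right\}^{1/3}.
\]
To see the mechanism, let $U$ be a fair coin, $\PP(A=1\mid z,U)=\pi(z)+4\rho(U-1/2)$, and $Y_1=U+\gamma(Z)$. Among the treated, the mean is $1/2+\rho x_z+\gamma(z)$, which says nothing about $\rho$. The third cumulant is $-\rho x_z/2+2\rho^3x_z^3$, which determines it.
\end{example}

\begin{example}[Random direct effects and confounded instruments]
Assumption \ref{as:excl} holds with $k=3$ if $Y$ has three moments and
\[
Y=v(\ol A,\ol L,\ol U,\epsilon)+\gamma(O)+\sigma(O)\epsilon',
\]
where $v,\gamma,\sigma$ are arbitrary and $\epsilon,\epsilon'$ are independent exogenous errors with $\kappa_3(\epsilon')=0$. The direct effect may therefore vary between subjects and may interact with all treatments and covariates.

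Some confounded instruments are covered as well. Let $T=1$, and let the confounder be $U'=U+\nu(Z)$ with $U\cind Z$. Suppose that $\PP(A=1\mid Z,U')=c(Z)+U'$ and $Y_a=\tau_aU'+\gamma(a,Z)+\epsilon_a$, with exogenous errors. Then $Z$ is neither excluded nor independent of $U'$. Yet Assumptions \ref{as:sra}, \ref{as:ind} and \ref{as:ict} and the translation model hold with $U$ as the confounder.
\end{example}

\begin{remark}[Direct effects on covariates]\label{rem:cov}
Let $k\ge3$, and let $L_2,\ldots,L_T$ have Lebesgue densities and three moments. The means remain identified if the assumptions hold only for the shifted covariates $L_t^*=L_t-\zeta_t(\ol A_{t-1},\ol L_{t-1},\ol Z_{t-1})$, with $\zeta_t$ unknown and $L_1^*=L_1$. Indeed, suppose that $\ol L^*_{t-1}$ is a known function of the data. Compute $\eta$ with $k=3$ from the first $t-1$ periods, taking each coordinate of $L_t$ as the outcome. By (\ref{eq:eta}) below, $L_t-\eta$ differs from $L_t^*$ by a function of $(\ol A_{t-1},\ol L^*_{t-1})$. Replacing $L_t^*$ by $L_t-\eta$ preserves every assumption, so we may proceed by induction on $t$ and then apply Theorem \ref{thm:main}.
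\end{remark}

With more levels, the instruments may also rescale the outcome. Their direct effect is then modified by $\ol U$, a case outside Assumption \ref{as:excl}.

\begin{theorem}\label{thm:scale}
Suppose that Assumptions \ref{as:sra}--\ref{as:ict} hold, together with relevance of order $12$. Suppose that $\EE Y^4<\infty$ and
\[
Y=\gamma(O)+\sigma(O)V,\qquad V\cind\ol Z\mid\ol A,\ol L,\ol U,
\]
for unknown functions $\gamma$ and $\sigma>0$. Then the law of $Y_{\ol a}$ is identified.
\end{theorem}

\section{Partial converse}\label{sec:converse}

Theorem \ref{thm:main} requires an odd order and $k+1$ propensity values. The next result shows that both requirements are needed, whatever the strength of the instrument.

\begin{theorem}\label{thm:converse}
Let $T=1$, with a binary treatment and no covariates. Fix any law of $(Z,A)$ with positive cell probabilities, and let $\pi(z)=\PP(A=1\mid Z=z)$. In each case below there are two models satisfying Assumptions \ref{as:sra}--\ref{as:ict} that have this law of $(Z,A)$, the same law of $(Z,A,Y)$, and different values of $\EE(Y_1)$.
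\begin{enumerate}
\item[(a)] $\pi$ takes at most $k$ values, and both models satisfy exclusion of order $k$.
\item[(b)] $\pi$ is arbitrary, and both models satisfy exclusion of every even order.
\item[(c)] $\pi$ takes at most three values, and both are translation models.
\end{enumerate}
In each pair, $Y$ has all moments, $Y_0=0$, and the first model satisfies (\ref{eq:excl}).
\end{theorem}

The examples can be placed at any one time in a longer study by adding independent periods that have no effect on $Y$. Thus, among models defined by imposing Assumption \ref{as:excl} for a set of orders, sufficiently many levels guarantee identification of the means \emph{if and only if the set contains an odd order}. For a single odd order $k$, the required number of propensity values is exactly $k+1$. For the translation model it is exactly four, so the binary instruments of \citet{michael2020} cannot accommodate such direct effects.

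\begin{example}[Three levels]
The failure in (c) is exceptional. Consider the translation model in the setting of Example \ref{ex:point}, now with three distinct values $x_1,x_2,x_3$. By (\ref{eq:log}) below, the conditional variance and third cumulant are the values at $x_z$ of polynomials
\[
C_2(x)=c_2+2b_2x-\rho^2x^2,\qquad C_3(x)=c_3+6b_3x-6\rho b_2x^2+2\rho^3x^3.
\]
The three variances determine $C_2$. The second divided difference of $C_3$ at the three points is observed, and equals
\[
-6\rho b_2+2\rho^3(x_1+x_2+x_3)=-3\rho\,C_2'(x_*),\qquad x_*=(x_1+x_2+x_3)/3.
\]
So three levels identify $\rho$, and hence $\EE(Y_a)$, under the checkable condition $C_2'(x_*)\ne0$.
\end{example}

\section{Estimation and Inference}\label{sec:estimation}

Let $O$ have a fixed finite state space, and suppose that we observe $n$ independent copies of $(O,Y)$. Write $\psi_{\ol a}=\EE(Y_{\ol a})$. Let $\hat\psi_{\ol a}$ be the right side of (\ref{eq:mean}) computed from the empirical distribution, or zero if a denominator vanishes.

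For $\delta>0$, let $\mathcal P_\delta$ consist of the models satisfying Assumptions \ref{as:sra}--\ref{as:excl} in which every value of $O$ has probability at least $\delta$, each function $z\mapsto\pi_t(z)$ takes $k+1$ values that are pairwise at least $\delta$ apart, and $\EE|Y|^{2k}\le1/\delta$.

\begin{theorem}\label{thm:rate}
Let $k\ge3$ be odd.
\begin{enumerate}
\item[(a)] $\hat\psi_{\ol a}-\psi_{\ol a}=O_P(n^{-1/(2k)})$ uniformly over $\mathcal P_\delta$.
\item[(b)] At any member of $\mathcal P_\delta$ for which no value of any $\rho_t$ is zero, the vector $\sqrt n(\hat\psi-\psi)$ is asymptotically normal with mean zero.
\item[(c)] Suppose that treatment is binary, each instrument has at least $k+1$ levels, and $\delta$ is small enough. Then, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\psi}\ \sup_{\mathcal P_\delta}\ \PP\left(|\tilde\psi-\psi_{\ol a}|\ge\tfrac12n^{-1/(2k)}\right)>0.
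\]
For $k=3$ this remains true within the translation model.
\end{enumerate}
\end{theorem}

The exponent does not deteriorate with $T$, although the constants may. The reason is that the recursion passes only $p_{t-1}$ and $D_{t-1}$ to the next stage, so one estimated root is never placed inside another.

An MSMM may be fitted by solving $\sum_{\ol a}h(\ol a)\{\hat\psi_{\ol a}-m_\beta(\ol a)\}=0$. For a linear model with a nonsingular system, $\hat\beta$ is a fixed linear function of $\hat\psi$ and inherits (a) and (b). The normal approximation should not be relied on when some $\rho_t$ is near zero. In that case one can use the fact that $\psi$ is a known function of the moments $\EE(Y^j1\{O=o\})$, $0\le j\le k$. The image of any confidence region for these moments covers $\psi$ with at least the same probability.

\section{Discussion}\label{sec:discussion}

Independent compliance type constrains the whole distribution of the confounder within each treatment group. With a multi-level instrument, that constraint is strong enough to separate selection bias from a direct effect. The exclusion restriction can then be moved from the mean to any odd cumulant.

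The relaxation has costs. First, when confounding is weak the best uniform rate is $n^{-1/6}$ for $k=3$. The same rate is known in parametric selection models with singular information \citep{rotnitzky2000}. We have not studied finite-sample performance. Second, the extension is meant for quantitative outcomes. For a binary outcome the mean determines all other cumulants, and Assumption \ref{as:excl} leaves little room for direct effects. Third, direct effects remain structured: they may interact with $\ol U$ only as in Theorem \ref{thm:scale}, and may reach later covariates only as in Remark \ref{rem:cov}.

Two questions remain open. We do not claim that the thirteen propensity values in Theorem \ref{thm:scale} are minimal. Also, our identification results allow continuous treatments and covariates, but our rates do not.

\section{Appendix: Proof of Theorem \ref{thm:main}}

Fix $(\ol a,\ol l)$ with $\int q\,\mu(d\ol u)>0$. Other values contribute nothing to the observed law or to (\ref{eq:g}). Because $\ol r\prod_te_t>0$, almost sure statements hold, for almost every such $(\ol a,\ol l)$, at every $\ol z$ and for $q$-almost every $\ol u$. Define measures on the space of $\ol u$ by
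\[
M_t(d\ol u)=q\prod_{s\le t}e_s\,\mu(d\ol u),\qquad t=0,\ldots,T.
\]
The measure $M_t$ depends on the instruments only through $\ol z_t$.

\begin{lemma}\label{lem:affine}
Suppose that Assumptions \ref{as:ind}--\ref{as:ict} hold, with relevance of order one. Then $M_t$ has total mass $p_t\in(0,\infty)$. With $F_t=M_t/p_t$, the law of $\ol U$ given $O=o$ is $F_T$, and for $t\ge1$:
\begin{enumerate}
\item[(i)] $\sum_zr_t(z)\omega_t(z)M_t(z)=M_{t-1}$;
\item[(ii)] levels of $Z_t$ with distinct values of $\pi_t$ have distinct values of $p_t$;
\item[(iii)] $F_t=F_{t-1}+G_t/p_t$, where $G_t$ is a signed measure of total mass zero that does not depend on $z_t$.
\end{enumerate}
A function of $\ol u$ that is $F_T$-integrable for every $\ol z$ is integrable under every $F_t$ and $G_t$.
\end{lemma}

\begin{proof}
Average the difference in Assumption \ref{as:ict} over $\ol U_t$ given $H_t$. By Assumption \ref{as:ind}, this gives $e_t(z)-e_t(z')=\pi_t(z)-\pi_t(z')$. Thus $e_t-\pi_t$ does not depend on $z_t$. Since $\sum_zr_t\omega_t=0$ and $\sum_zr_t\omega_t\pi_t=1$, we have $\sum_zr_t\omega_te_t=1$. This is (i), as an identity between densities.

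The density of $(O,\ol U)$ shows that $M_T$ has mass $f(o)/\ol r=p_T$ and that $F_T$ is the conditional law. By (i) and backward induction, $M_t$ has finite mass $p_t$. The mass is positive because each $e_s>0$. Next,
\[
M_t(z)-M_t(z')=\{\pi_t(z)-\pi_t(z')\}M_{t-1},\qquad p_t(z)-p_t(z')=\{\pi_t(z)-\pi_t(z')\}p_{t-1}.
\]
The second identity gives (ii). Together they show that $G_t=M_t-p_tF_{t-1}$ does not depend on $z_t$, which gives (iii). The last claim holds because, by (i), each $F_t$ and $G_t$ is a finite linear combination of the measures $F_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work with formal power series in $\theta$ modulo $\theta^{k+1}$, and write $[\theta^k]$ for the coefficient of $\theta^k$. Put $\alpha(\theta)=\sum_{j=1}^k\alpha_j\theta^j/j!$ and $\Gamma(\theta)=\sum_{j=1}^k\gamma_j\theta^j/j!$. Assumption \ref{as:excl} says that
\begin{equation}\label{eq:factor}
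\sum_{j=0}^k\EE(Y^j\mid o,\ol u)\frac{\theta^j}{j!}=e^{\Gamma(\theta)}e^{\alpha(\theta)},
\end{equation}
where $\Gamma$ is free of $\ol u$ and $\alpha$ is free of $\ol z$. Multiplying by $e^{-\Gamma(\theta)}$ shows that the coefficients of $e^{\alpha(\theta)}$ are $F_T$-integrable for every $\ol z$. We may therefore define
\[
N_t(\theta)=\int e^{\alpha(\theta)}dF_t,\qquad K_t=k!\,[\theta^k]\log N_t(\theta).
\]
Integrating (\ref{eq:factor}) against $F_T$ shows that the moment series of $Y$ given $O=o$ is $e^{\Gamma}N_T$. As $\gamma_k=0$, it follows that $D_T=K_T$.

Put $x=1/p_t$. By Lemma \ref{lem:affine}(iii),
\[
N_t=N_{t-1}(1+xB_t),\qquad B_t=N_{t-1}^{-1}\int e^{\alpha(\theta)}dG_t.
\]
Neither $N_{t-1}$ nor $B_t$ depends on $z_t$. Since $G_t$ has mass zero, $B_t=\rho_t^*\theta+b_2\theta^2+\cdots+b_k\theta^k$, where $\rho_t^*=\int\alpha_1\,dG_t$. Hence
\begin{equation}\label{eq:log}
\log N_t=\log N_{t-1}+\sum_{j=1}^k\frac{(-1)^{j-1}}{j}\,x^jB_t^{\,j}.
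\end{equation}
Thus, as $z_t$ varies, $K_t$ is a polynomial in $x$ of degree at most $k$. Its constant term is $K_{t-1}$. Because $k$ is odd and $[\theta^k]B_t^k=(\rho_t^*)^k$, its coefficient of $x^k$ is $(k-1)!\,(\rho_t^*)^k$.

By Assumption \ref{as:rel} and Lemma \ref{lem:affine}(ii), $x$ takes at least $k+1$ distinct values. So if $D_t=K_t$, the regression at stage $t$ has full rank and fits exactly, with $D_{t-1}=K_{t-1}$ and $\lambda_t=(k-1)!\,(\rho_t^*)^k$. Odd powers are injective on the real line, so $\rho_t=\rho_t^*$. By backward induction this holds for all $t$.

Summing Lemma \ref{lem:affine}(iii) over $t$ gives $\int\alpha_1dF_T=\int\alpha_1dF_0+S(o)$. Therefore
\begin{equation}\label{eq:eta}
\eta(o)=\gamma_1(o)+\int\alpha_1\,dF_0=\int\EE(Y\mid o,\ol u)\,F_0(d\ol u).
\end{equation}
Since $p_0F_0(d\ol u)=q\,\mu(d\ol u)$, substitution in (\ref{eq:g}) proves (\ref{eq:mean}). To obtain (\ref{eq:weighted}), condition on $O$ and use $f(o)\,p_0/p_T=\ol r\,p_0$, together with (\ref{eq:mean}) and $\int\sum_{\ol z}\ol r\,p_0\,\mu(d\ol l)=1$.

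For (b), equation (\ref{eq:eta}) shows that $\eta-\gamma$ does not depend on $\ol z$ in the translation model. The sum in (\ref{eq:law}) therefore equals
\[
\tilde g(V,\ol A,\ol L)=\sum_{\ol z}\ol r(\ol A,\ol L,\ol z)\,g\big(V+\gamma(\ol A,\ol L,\ol z),\ol A\big).
\]
By (\ref{eq:trans}), $\EE(\tilde g\mid o,\ol u)$ is free of $\ol z$. Applying Lemma \ref{lem:affine}(i) for $t=T,\ldots,1$ gives
\[
\EE(\ol\omega\,\tilde g)=\iiint\EE(\tilde g\mid\ol a,\ol l,\ol u)\,q\,\mu(d\ol u)\mu(d\ol l)\mu(d\ol a).
\]
By (\ref{eq:g}) and (\ref{eq:trans}), this is the right side of (\ref{eq:law}). The same two equations show that, for each fixed $\ol a$, the law of $Y_{\ol a}$ is a mixture, with weights $\ol r\,p_0$, of the laws of $V+\gamma(o)$ under $F_0$. By Lemma \ref{lem:affine}(i), each of these is a known finite linear combination of known translates of the observed laws of $Y$ given $O$. So the law is identified without any integrability condition on $\ol\omega$.
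\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:scale}}

\begin{lemma}\label{lem:rigid}
Let $P_x$ and $\tilde P_x$, $x\in\mathbb R$, be signed measures on $\mathbb R$ of mass one, with finite fourth absolute moments, that are affine in $x$. Suppose that on a set of at least thirteen values of $x$ both are nondegenerate probability laws, and $\tilde P_x$ is the image of $P_x$ under an increasing affine map $\phi_x$. Then these maps all equal one map $\phi$, and $\tilde P_0$ is the image of $P_0$ under $\phi$.
\end{lemma}

\begin{proof}
Let $\rho$ be the slope in $x$ of the mean of $P_x$, and let $C_j(x)$ be its $j$th central moment, a polynomial of degree at most $j$. Use tildes for the second family. The polynomial $C_2$ has $x^2$ coefficient $-\rho^2$ and is positive somewhere, so its roots, if any, are real and simple. The rational functions $C_3^2/C_2^3$ and $C_4/C_2^2$ agree with their counterparts at thirteen points. Clearing denominators gives polynomials of degree at most twelve, so they agree identically.

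We claim that every root $x_0$ of $C_2$ is a pole of at least one of these two functions. Otherwise $C_3(x_0)=0$ and $C_4(x)=O((x-x_0)^2)$. Let $m_j(x)$ be the $j$th moment of $P_x$ about the mean of $P_{x_0}$. Each $m_j$ is affine in $x$, and $m_1(x_0)=m_3(x_0)=0$. From
\[
C_4=m_4-4m_1m_3+6m_1^2m_2-3m_1^4
\]
we get $m_4(x)=O((x-x_0)^2)$, and so $m_4\equiv0$. This is impossible, since some $P_x$ is a nondegenerate probability law.

The roots of $C_2$ are thus exactly the poles of the two functions taken together, and the same holds for $\tilde C_2$. Hence $\tilde C_2=s^2C_2$ for a constant $s>0$, and every $\phi_x$ has slope $s$. It follows that $\tilde C_3=s^3C_3$. Comparing the $x^3$ coefficients, $2\tilde\rho^3=2s^3\rho^3$, so $\tilde\rho=s\rho$. The intercept of $\phi_x$ is therefore constant as well. Finally, $\tilde P_x$ and the image of $P_x$ under $\phi$ are affine in $x$ and agree at two points, so they agree at $x=0$.
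\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
Take two models with the same observed law, the second marked by tildes. They have the same functions $p_t$. Fix $(\ol a,\ol l)$, and let $Q_t$ be the law of $V$ when $\ol u$ is drawn from $F_t$. Equality of the laws of $Y$ given $O$ means that $\tilde Q_T$ is the image of $Q_T$ under
\[
\phi_{\ol z}(v)=\{\gamma(o)-\tilde\gamma(o)+\sigma(o)v\}/\tilde\sigma(o).
\]
By (\ref{eq:g}), it suffices to show that $\phi_{\ol z}$ maps $Q_0$ to $\tilde Q_0$ for every $\ol z$.

By Assumption \ref{as:pos}, the laws $Q_t$, over all $t$ and $\ol z_t$, are mutually absolutely continuous. If one is a point mass, all are the same point mass, likewise for the $\tilde Q_t$, and the claim is immediate. Otherwise none is degenerate. By Lemma \ref{lem:affine}, as $z_T$ varies, $Q_T$ and $\tilde Q_T$ are affine in $x=1/p_T$, with values $Q_{T-1}$ and $\tilde Q_{T-1}$ at $x=0$. Moreover $x$ takes at least thirteen values. Levels with equal $x$ have equal maps, because an increasing affine map between two given nondegenerate laws is determined by their means and variances. Lemma \ref{lem:rigid} now shows that $\phi_{\ol z}$ does not depend on $z_T$ and maps $Q_{T-1}$ to $\tilde Q_{T-1}$. Repeating the argument for $t=T-1,\ldots,1$ completes the proof.
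\end{proof}

\section{Appendix: Proof of Theorem \ref{thm:converse}}\label{app:converse}

\begin{proof}
Put $x_z=1/\pi(z)$ and $c=\min_z\min\{\pi(z),1-\pi(z)\}$. Consider a triple $(f,\xi,\Lambda_z)$, where $f$ is a positive density on $\mathbb R$, $\xi$ is a function with $\int\xi=0$ and $|\xi|<cf$, and the $\Lambda_z$ are probability laws. It defines a model as follows. Draw $U\sim f$ independently of $Z$, and let
\[
\PP(A=1\mid Z=z,U)=\pi(z)+\xi(U)/f(U),\qquad Y_0=0,\qquad Y_1=U+W,
\]
where $W$ has law $\Lambda_Z$ given $(Z,U,A)$. Assumptions \ref{as:sra}--\ref{as:ict} hold, and $(Z,A)$ has the prescribed law. Exclusion of order $k$ holds if the $k$th cumulant of $\Lambda_z$ is free of $z$. If $\Lambda_z$ itself is free of $z$, then (\ref{eq:excl}) holds. Given $A=1$ and $Z=z$, the outcome has law $(f+x_z\xi)*\Lambda_z$. With $\rho=\int u\,\xi(u)\,du$,
\[
\EE(Y_1)=\sum_z\PP(Z=z)\{\EE(Y\mid A=1,z)-\rho x_z\}.
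\]
It therefore suffices to find two triples with the same convolutions and different values of $\rho$.

Let $\varphi$ be the standard logistic density and $\hat\varphi(\theta)=\int e^{\theta u}\varphi(u)\,du$ for $|\theta|<1$. Each ratio $\varphi^{(j)}/\varphi$ is bounded, and $e^{-|w|}\le\varphi(u+w)/\varphi(u)\le e^{|w|}$. Integration by parts shows that $\varphi^{(j)}$ has transform $(-\theta)^j\hat\varphi(\theta)$. Throughout, $\varepsilon>0$ is small enough for the triples to be admissible.

(a) Since $x_z$ takes at most $k$ values, there is a polynomial $R$ of degree $k$, with leading coefficient $(-1)^{k-1}/k$ and $R(0)=0$, that is constant on these values. We choose $B(\theta)=\sum_{j=1}^kb_j\theta^j$, with $b_1=1$, so that
\[
[\theta^k]\log\{1+xB(\theta)\}=R(x).
\]
This is possible for the following reason. The coefficients of $x^0$ and $x^k$ already agree. For $1\le j<k$, the coefficient of $x^j$ on the left is $(-1)^{j-1}b_{k-j+1}$ plus a polynomial in $b_2,\ldots,b_{k-j}$. So the equations can be solved successively for $j=k-1,\ldots,1$.

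Let $\xi=\sum_jb_j(-\varepsilon)^j\varphi^{(j)}$. The density $\varphi+x_z\xi$ has transform $\hat\varphi(\theta)\{1+x_zB(\varepsilon\theta)\}$. Its $k$th cumulant is $\kappa_k(\varphi)+k!\,\varepsilon^kR(x_z)$, which is free of $z$. The triples $(\varphi,\xi,\varphi)$ and $(\varphi,0,\varphi+x_z\xi)$ have the same convolutions, with $\rho=\varepsilon$ and $\rho=0$.

(b) Let $E_z$ be the exponential law with mean $s_z=\varepsilon x_z<1$. Since $\varphi*E_z\ge\varphi/(1+s_z)$, the function $\Lambda_z=2\varphi*E_z-\varphi$ is a density. Its transform is $\hat\varphi(\theta)(1+s_z\theta)/(1-s_z\theta)$. The logarithm of the fraction is odd in $\theta$, so all even cumulants of $\Lambda_z$ are those of $\varphi$. The triples $(\varphi,-\varepsilon\varphi',\varphi)$ and $(\varphi,\varepsilon\varphi',\Lambda_z)$ both give convolutions with transform $\hat\varphi(\theta)^2(1+s_z\theta)$. They have $\rho=\varepsilon$ and $\rho=-\varepsilon$.

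(c) Adding unused values if necessary, let the values of $x_z$ be $x_1<x_2<x_3$, and write $x_2=wx_1+(1-w)x_3$. For an interval $I$, let $\varphi_I$ be the convolution of $\varphi$ with the uniform law on $\varepsilon I$. Define $(f,\xi)$ and $(\tilde f,\tilde\xi)$ by
\begin{align*}
f+x_1\xi&=\varphi_{[0,w]},& f+x_3\xi&=\varphi_{[w,1]},\\
\tilde f+x_1\tilde\xi&=\varphi_{[1-w,1]},& \tilde f+x_3\tilde\xi&=\varphi_{[0,1-w]}.
\end{align*}
As $\varepsilon\to0$, each $\varphi_I/\varphi$ tends uniformly to one. Hence $f/\varphi\to1$ and $\xi/\varphi\to0$ uniformly, and likewise with tildes, so both pairs are admissible. At $x_2$ both give $\varphi_{[0,1]}$. In the first model let $W=0$. In the second let $W$ equal $-\varepsilon(1-w)$, $0$ and $\varepsilon w$ at $x_1$, $x_2$ and $x_3$. These are translation models with the same convolutions, and $\rho=-\tilde\rho=\varepsilon/\{2(x_3-x_1)\}$.
\end{proof}

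\section{Appendix: Proof of Theorem \ref{thm:rate}}

\begin{proof}
(a) Let $\vartheta$ be the vector of moments $\EE(Y^j1\{O=o\})$, $0\le j\le k$. By Chebyshev's inequality, its empirical version satisfies $\hat\vartheta-\vartheta=O_P(n^{-1/2})$ uniformly over $\mathcal P_\delta$. The quantities $r_t$, $p_t$, $1/p_t$, $\lambda_t$ and $\EE(Y\mid o)$ are obtained from $\vartheta$ by finitely many arithmetic operations. We check that every divisor is bounded away from zero on $\mathcal P_\delta$.

Probabilities of histories are at least $\delta$, and so $r_t\ge\delta$. The denominator in (\ref{eq:omega}) is then at least $\delta^3/2$. Since $e_s\le1$, Lemma \ref{lem:affine} gives $\delta\le p_T\le p_t\le1$. From $p_t(z)-p_t(z')=\{\pi_t(z)-\pi_t(z')\}p_{t-1}$, some $k+1$ values of $1/p_t$ are pairwise at least $\delta^2$ apart. By the Cauchy--Binet formula, the Gram determinant of each regression is at least the squared Vandermonde determinant of these values, which is bounded below.

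The listed quantities are therefore smooth functions of $\vartheta$, with bounded derivatives, on a fixed neighbourhood of the compact closure of its range. Formula (\ref{eq:mean}) is a polynomial in these quantities and the roots $\lambda_t^{1/k}$. The inequality $|a^{1/k}-b^{1/k}|\le2|a-b|^{1/k}$, valid for all real $a,b$, proves (a).

(b) If no $\rho_t$ is zero, the roots are differentiable at the true values. The central limit theorem for $\hat\vartheta$ and the delta method give the claim.

(c) Relabel the treatment so that $a_1=1$. At time one, use the construction of Section \ref{app:converse} with a fixed law of $(Z,A)$ having distinct propensities. Let the later pairs $(Z_t,A_t)$, also with distinct propensities, and all covariates be independent of each other and of the first-period variables and $Y$, with fixed positive laws. With $s_z=\varepsilon x_z$, take the triples
\[
(\varphi,\ -\varepsilon\varphi',\ \varphi)\qquad\text{and}\qquad\big(\varphi,\ 0,\ \varphi-s_z\varphi'+s_z^k\varphi^{(k)}/k\big).
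\]
The last density has transform $\hat\varphi(\theta)\{1+s_z\theta-(s_z\theta)^k/k\}$. The coefficient of $\theta^k$ in the logarithm of the factor in braces is zero, so exclusion of order $k$ holds. For small $\delta$, both models belong to $\mathcal P_\delta$ for all small $\varepsilon$.

The values of $\psi_{\ol a}$ are $0$ and $\varepsilon\sum_z\PP(Z_1=z)x_z\ge\varepsilon$. The likelihood ratio of the two observed laws is $1+O(\varepsilon^k)$ uniformly. Their $\chi^2$ divergence, and hence their Kullback--Leibler divergence, is thus at most $C\varepsilon^{2k}$. With $\varepsilon=n^{-1/(2k)}$, the laws of the samples have Kullback--Leibler divergence at most $C$. The two error probabilities of any test between them then sum to at least $e^{-C}/2$ \citep[Lemma 2.6]{tsybakov2009}. Applying this to the test that selects the value of $\psi_{\ol a}$ nearer to $\tilde\psi$ proves the bound.

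For $k=3$ and the translation model, use instead the two triples with $f=\varphi$, $\xi=\mp\varepsilon\varphi'$ and $W=\mp\varepsilon x_z$. With $s=\pm\varepsilon x_z$, the outcome density among the treated is
\[
\varphi(y+s)-s\varphi'(y+s)=\varphi(y)-\tfrac12s^2\varphi''(y)+O(|s|^3)\varphi(y),
\]
uniformly in $y$. The likelihood ratio is therefore $1+O(\varepsilon^3)$, while the values of $\psi_{\ol a}$ differ by at least $2\varepsilon$. The same testing argument applies.
\end{proof}

\end{document}
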